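# An Elementary Proof of the PCA Approximation Theorem for Moment-Based Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Chen, Najm, Pinar, Safta, and Watson approximated moment-based distributionally robust optimization (DRO) problems by principal component analysis (PCA). Their main theorem says that the approximation has an exact dual reformulation, and that its value is a lower bound which is nondecreasing in the number of components and exact when all are kept. We give a short proof from first principles, including the duality that they quote from earlier work. We assume only that the cost is real-valued, the mean is interior to the support set, and the covariance bound is positive definite. The dual multipliers are chosen one at a time, and the other assertions follow by substitution into a quadratic polynomial. For piecewise linear convex costs on a polyhedron, we also prove and sharpen their bound on the gap, which assumes that the reduced problem has an optimal solution.

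**Key words.** distributionally robust optimization, principal component analysis, moment problem, semidefinite programming

**AMS subject classifications.** 90C15, 90C22, 90C46

## 1. Introduction

Stochastic programming requires a distribution for the uncertain parameters, while robust optimization uses only the set in which they lie. Distributionally robust optimization (DRO), which goes back to Scarf [11], guards against all distributions compatible with partial information. When that information consists of a support set, a mean, and a covariance bound, duality leads to a problem with a positive semidefinite matrix variable whose order is the number of uncertain parameters [6].

To shrink this matrix, Cheng et al. [4] retain only the leading principal components of the uncertainty. Their main result [4, Theorem 2.4] gives the dual of the reduced problem and shows that its value is a monotone lower bound, exact at full dimension. Their proof takes duality from Delage and Ye [6], who rely on Shapiro's theory of conic linear problems [12]. It then transports distributions in both directions through a change of variables and verifies two further inclusions between ambiguity sets. The scheme was extended by Cheramin et al. [5], and by Jiang et al. [8], who optimize the retained subspace and quote the dual reformulation from [5].

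Duality for moment problems is classical; see Isii [7] and the survey [9, section 4]. The shortest proofs we know regard the optimal value as a concave function of the moments. They check that the prescribed moments are interior to its domain and that it is finite nearby, take a supporting hyperplane, and evaluate it at point masses. A recent example is [13, Appendix G]. Our argument has the same underlying geometry but needs neither the value function nor a separation theorem.

The one step we use in their place is not new. It is the one-dimensional extension step of the Hahn–Banach theorem, or equivalently a step of Fourier–Motzkin elimination. Weitzman [14] proves the supporting hyperplane theorem by induction, and Basu, Martin, and Ryan [3] develop a general duality theory for semi-infinite programs by elimination. Zhang, Yang, and Gao [15] give a proof in a similar spirit for Wasserstein DRO. What we add is a direct route from this step to the whole theorem, the simplest we know.

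Our contributions are as follows.

1. We prove [4, Theorem 2.4] without invoking any duality, separation, minimax, or compactness theorem. The regularity condition is checked on point masses, and no ambiguity set is mapped into another. We keep the assumptions of an interior mean and a positive definite covariance bound. The convexity and integrability hypotheses of [4] are not needed.
2. For piecewise linear convex costs on a polyhedron, the same step gives the semidefinite programming (SDP) form of the approximation. When this SDP has an optimal solution, a pointwise inequality gives a sharper version of the gap bound [4, Proposition 2.6].

Section 2 contains these results; the proof of the main theorem is complete at the end of section 2.2. Section 3 records a consequence for chance constraints, and section 4 concludes.

## 2. PCA approximation of moment-based DRO

We first prove the dual reformulation, then deduce the main theorem, and finally estimate the gap. Optimal values are infima or suprema in $[-\infty,+\infty]$. We write $Q\bullet M=\operatorname{tr}(QM)$ for symmetric matrices.

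### 2.1. Dual reformulation

Let $X\subset\mathbb R^n$ and $\mathcal S\subset\mathbb R^m$, and let $f:X\times\mathcal S\to\mathbb R$ be a cost function. The ambiguity set is

$$
\mathcal D(\mathcal S,\mu,\Sigma)=\bigl\{F:\ \mathbf P_F(\xi\in\mathcal S)=1,\ \ \mathbf E_F[\xi]=\mu,\ \ \mathbf E_F[(\xi-\mu)(\xi-\mu)^T]\preceq\Sigma\bigr\},
$$

and the DRO problem is

$$
Z^*:=\inf_{x\in X}\ \sup_{F\in\mathcal D(\mathcal S,\mu,\Sigma)}\mathbf E_F f(x,\xi). \tag{2.1}
$$

Such suprema are taken over the distributions for which the expectation exists in $[-\infty,+\infty]$. Finitely supported distributions always qualify, and under the integrability hypotheses of [4] all distributions in the set do.

**Assumption 1.** The point $\mu$ is interior to $\mathcal S$, and $\Sigma\succ0$.

By a *convex quadratic* we mean a polynomial $p(\xi)=s+q^T\xi+\xi^TQ\xi$ with $Q\succeq0$, and we call $Q$ its matrix. The dual form of (2.1) is

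$$
\begin{aligned}
\underset{x\in X,\ p\text{ convex quadratic}}{\text{minimize}}\quad & p(\mu)+\Sigma\bullet Q\\
\text{subject to}\quad & p(\xi)\ge f(x,\xi)\quad\forall\xi\in\mathcal S .
\end{aligned}\tag{2.2}
$$

The objective equals $s+\mu^Tq+(\Sigma+\mu\mu^T)\bullet Q$, so this is problem (2.4) of [4]. All multipliers in this paper come from the following form of the Hahn–Banach step.

**Lemma 2.1.** *Let $C\subset\mathbb R\times\mathbb R^N$ be convex and let $v\in\mathbb R$. Suppose that*

*(a) every sufficiently small $c\in\mathbb R^N$ occurs in some point $(t,c)\in C$;*

*(b) $t\le v$ whenever $(t,0)\in C$.*

*Then there is $\eta\in\mathbb R^N$ such that $t\le v+\eta^Tc$ for all $(t,c)\in C$.*

*Proof.* We use induction on $N$; the case $N=0$ is (b). The slice of $C$ on which $c_N=0$ satisfies the hypotheses in dimension $N-1$. Hence there are $\eta_1,\dots,\eta_{N-1}$ such that the affine function $e(t,c)=t-v-\sum_{i<N}\eta_ic_i$ is nonpositive on that slice.

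Take any two points of $C$ with last coordinates $c_N^+>0>c_N^-$, and let $e^+,e^-$ be the values of $e$ there. The segment joining them meets the slice, so $-c_N^-e^++c_N^+e^-\le0$, that is,

$$
e^+/c_N^+\ \le\ e^-/c_N^- .
$$

Points of both kinds exist by (a), so some real number $\eta_N$ lies between all the left sides and all the right sides. Then $e\le\eta_Nc_N$ throughout $C$. ∎

**Theorem 2.2.** *Under Assumption 1, every function $g:\mathcal S\to\mathbb R$ satisfies*

$$
\sup_{F\in\mathcal D(\mathcal S,\mu,\Sigma)}\mathbf E_F\,g(\xi)=\inf\bigl\{p(\mu)+\Sigma\bullet Q:\ p\text{ a convex quadratic},\ p\ge g\text{ on }\mathcal S\bigr\}. \tag{2.3}
$$

*Proof.* Call the left side $v$. The point mass at $\mu$ shows that $v>-\infty$. For $F$ and $p$ as in (2.3),

$$
\mathbf E_F\,g\le\mathbf E_F\,p=p(\mu)+Q\bullet\mathbf E_F[(\xi-\mu)(\xi-\mu)^T]\le p(\mu)+\Sigma\bullet Q .
$$

It remains to find, when $v$ is finite, a feasible $p$ with objective value $v$.

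Identify a symmetric matrix with its upper triangular entries, and let $C$ be the convex hull of the points

$$
\bigl(g(\xi),\ \xi-\mu,\ M-\Sigma\bigr),\qquad \xi\in\mathcal S,\quad M\succeq(\xi-\mu)(\xi-\mu)^T .
$$

By Assumption 1, every pair $(\xi,M)$ near $(\mu,\Sigma)$ is allowed, which gives (a). If the last two entries of a convex combination vanish, its weights define a distribution on $\mathcal S$ with mean $\mu$ and covariance at most $\Sigma$. Its first entry is then at most $v$, which gives (b). Lemma 2.1 therefore supplies a vector $\gamma$ and a symmetric matrix $Q$ with

$$
g(\xi)\le v+\gamma^T(\xi-\mu)+Q\bullet(M-\Sigma)
$$

for all allowed $(\xi,M)$. Taking $\xi=\mu$ and $M=\tau uu^T$ with $\tau\to\infty$ shows that $u^TQu\ge0$ for every $u$. Taking $M=(\xi-\mu)(\xi-\mu)^T$ turns the right side into a convex quadratic $p\ge g$ with matrix $Q$ and $p(\mu)+\Sigma\bullet Q=v$. ∎

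*Remark 1.* The proof also shows that the infimum is attained when it is finite, and that finitely supported distributions suffice in the supremum. The condition on $\mu$ cannot simply be dropped. For $\mathcal S=[0,\infty)$, $\mu=0$, and $g$ the indicator of $(0,\infty)$, the two sides of (2.3) are $0$ and $1$.

### 2.2. Low-rank approximation

Write $\Sigma=U\Lambda U^T$, where $U$ is orthogonal with columns $U_i$ and $\Lambda$ is diagonal with nonincreasing entries. Put $B=U\Lambda^{1/2}$, so that $BB^T=\Sigma$. For $1\le r\le m$ (the number $m_1$ of [4]), let $B_r$ consist of the first $r$ columns of $B$, and set

$$
\mathcal S_r=\{z\in\mathbb R^r:\ \mu+B_rz\in\mathcal S\}.
$$

The PCA approximation with $r$ components is

$$
\inf_{x\in X}\ \sup_{F\in\mathcal D(\mathcal S_r,0,I_r)}\mathbf E_F f(x,\mu+B_rz). \tag{2.4}
$$

Its dual form, with $p(z)=s+q^Tz+z^TQz$ now a polynomial on $\mathbb R^r$, is

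$$
\begin{aligned}
Z^*(r):=\underset{x\in X,\ s,\ q,\ Q\succeq0}{\text{minimize}}\quad & s+\operatorname{tr}Q\\
\text{subject to}\quad & p(z)\ge f(x,\mu+B_rz)\quad\forall z\in\mathcal S_r .
\end{aligned}\tag{2.5}
$$

**Theorem 2.3** (Cheng et al. [4, Theorem 2.4]). *Let Assumption 1 hold and let $f$ be real-valued. Then (2.4) has optimal value $Z^*(r)$, and (2.2) has optimal value $Z^*$. Moreover:*

1. *$Z^*(r)\le Z^*$, so (2.4) is a relaxation of (2.1).*
2. *$Z^*(r)\le Z^*(r')$ whenever $r\le r'\le m$.*
3. *$Z^*(m)=Z^*$.*

*Proof.* The origin is interior to $\mathcal S_r$ because $\mu$ is interior to $\mathcal S$. For each $x$, apply Theorem 2.2 to $(\mathcal S_r,0,I_r)$ and to $(\mathcal S,\mu,\Sigma)$, and take the infimum over $x$. This proves the two reformulations.

For assertion 2, let $(x,p)$ be feasible for (2.5) in dimension $r'$, and set the last $r'-r$ variables of $p$ to zero. Since $B_{r'}(z,0)=B_rz$, the result is feasible in dimension $r$. Its constant term is unchanged. Its matrix is a principal submatrix of $Q\succeq0$, so the trace does not increase.

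For assertion 3, note that $B$ is invertible. Hence $p\mapsto p(\mu+B\,\cdot)$ is a bijection on convex quadratics that matches the constraints of (2.2) with those of (2.5) for $r=m$. It preserves the objective, since the new constant term is $p(\mu)$ and the new matrix has trace $\operatorname{tr}(B^TQB)=\Sigma\bullet Q$.

Assertion 1 follows from assertions 2 and 3. ∎

### 2.3. Quality of the approximation

We now specialize to the setting in which (2.5) is a finite SDP.

**Assumption 2.** We have $\mathcal S=\{\xi:A\xi\le b\}$ and $f(x,\xi)=\max_{1\le k\le K}\{y_k^0(x)+y_k(x)^T\xi\}$, with $y_k^0$ and $y_k$ affine in $x$.

Given $x$ and vectors $\lambda_k\ge0$, define

$$
\ell_k(\xi)=y_k^0(x)+y_k(x)^T\xi+\lambda_k^T(b-A\xi),\qquad d_k=y_k(x)-A^T\lambda_k .
$$

Thus $d_k$ is the gradient of $\ell_k$, and $f(x,\cdot)\le\max_k\ell_k$ on $\mathcal S$.

**Corollary 2.4** ([4, Corollary 2.5]). *Under Assumptions 1 and 2, $Z^*(r)$ is the optimal value of*

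$$
\begin{aligned}
\underset{x\in X,\ s,\ q,\ Q,\ \lambda_k\ge0}{\text{minimize}}\quad & s+\operatorname{tr}Q\\
\text{subject to}\quad &
\begin{bmatrix}s-\ell_k(\mu)&\tfrac12(q-B_r^Td_k)^T\\[2pt] \tfrac12(q-B_r^Td_k)&Q\end{bmatrix}\succeq0,\qquad k=1,\dots,K .
\end{aligned}\tag{2.6}
$$

*Proof.* Evaluate the $k$th matrix as a quadratic form at $(1,z)$. Multiples of such vectors are dense, so the $k$th constraint is equivalent to

$$
p(z)\ge\ell_k(\mu+B_rz)\quad\forall z\in\mathbb R^r. \tag{2.7}
$$

The constraints also force $Q\succeq0$, so feasibility in (2.6) implies feasibility in (2.5).

Conversely, let $(x,p)$ be feasible in (2.5) and fix $k$. Zero rows of $A$ can be discarded and given zero multipliers, after which $A\mu<b$ by Assumption 1. Let $C$ be the convex set of pairs $(t,c)$ such that, for some $z$ and with $\xi=\mu+B_rz$,

$$
t\le y_k^0(x)+y_k(x)^T\xi-p(z),\qquad c\ge A\xi-b .
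$$

The choice $z=0$ gives (a), and feasibility gives (b) with $v=0$. By Lemma 2.1, there is $\lambda_k$ with $t\le\lambda_k^Tc$ on $C$. The entries of $c$ can be increased without bound, so $\lambda_k\ge0$. Taking equality in both displayed conditions gives (2.7). ∎

The next proof starts, as does that of [4, Proposition 2.6], from an optimal solution of (2.6). In place of a feasible matrix for the full problem, it uses Samuelson's inequality [10], as in the classical bounds on expected maxima [1, 2].

**Proposition 2.5.** *Let Assumptions 1 and 2 hold, and suppose that (2.6) has an optimal solution. At that solution, put $w_k=(\Lambda_{ii}^{1/2}\,U_i^Td_k)_{i=r+1}^m$ and $\bar w=\frac1K\sum_kw_k$. Then, in the Euclidean norm,*

$$
0\le Z^*(m)-Z^*(r)\le\Bigl(\frac{K-1}{K}\sum_{k=1}^K\|w_k-\bar w\|^2\Bigr)^{1/2}\le\sum_{k=1}^K\|w_k\|. \tag{2.8}
$$

The last expression is the bound of [4, Proposition 2.6].

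*Proof.* The first inequality is part of Theorem 2.3. The last follows from $\sum_k\|w_k-\bar w\|^2\le\sum_k\|w_k\|^2$.

For the middle one, let $(z,z')\in\mathbb R^r\times\mathbb R^{m-r}$ have any distribution in $\mathcal D(\mathcal S_m,0,I_m)$. Put $\xi=\mu+B(z,z')$ and $a_k=(w_k-\bar w)^Tz'$. Since $\ell_k(\xi)=\ell_k(\mu+B_rz)+w_k^Tz'$, inequality (2.7) gives

$$
f(x,\xi)\le p(z)+\bar w^Tz'+\max_ka_k .
$$

The first two terms have total expectation at most $s+\operatorname{tr}Q=Z^*(r)$. The $a_k$ sum to zero, so the Cauchy–Schwarz inequality yields

$$
a_j=\sum_k\bigl(\delta_{jk}-\tfrac1K\bigr)a_k\le\Bigl(\frac{K-1}{K}\sum_ka_k^2\Bigr)^{1/2}\quad\text{for every }j .
$$

Take expectations, using Jensen's inequality and $\mathbf E\,a_k^2\le\|w_k-\bar w\|^2$. Then take the supremum over distributions, which is at least $Z^*(m)$ by Theorem 2.3. ∎

*Remark 2.* The middle inequality can be an equality. Take $\mathcal S=\mathbb R^m$, $\mu=0$, $U=I_m$, $f=|\xi_m|$, and $r<m$. Then $Z^*(r)=0$, and the two-point distribution $\xi_m=\pm\Lambda_{mm}^{1/2}$ gives $Z^*(m)\ge\Lambda_{mm}^{1/2}$. The new bound equals $\Lambda_{mm}^{1/2}$, while that of [4] is twice as large.

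## 3. Chance constrained problems

Theorem 2.3 allows discontinuous costs, so it applies directly to chance constraints. Given $X_0\subset\mathbb R^n$, levels $\epsilon_l\in(0,1)$, and functions $h_l(x,\xi)$ affine in $\xi$ for $l=1,\dots,L$, define

$$
X^*=\Bigl\{x\in X_0:\ \inf_{F\in\mathcal D(\mathcal S,\mu,\Sigma)}\mathbf P_F\{h_l(x,\xi)<0\}\ge1-\epsilon_l\ \ \forall l\Bigr\}.
$$

Define $X^*(r)$ in the same way, using $\mathcal D(\mathcal S_r,0,I_r)$ and $\xi=\mu+B_rz$.

**Proposition 3.1.** *Under Assumption 1, $X^*=X^*(m)\subset X^*(m-1)\subset\dots\subset X^*(1)$.*

*Proof.* Fix $x$ and $l$. Apply Theorem 2.3 with $X=\{x\}$ and with $f$ the indicator of $\{h_l(x,\xi)\ge0\}$. The worst-case probability of violation is nondecreasing in $r$ and equals the original one at $r=m$. ∎

This is the counterpart of [4, Proposition 3.2], stated for the chance constraints themselves rather than for their matrix descriptions.

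## 4. Conclusions and future work

With an interior mean and a positive definite covariance bound, the main theorem of [4] follows from one elementary lemma and two substitutions. The lemma produces a quadratic majorant of the cost. Setting variables to zero gives monotonicity, and an invertible change of variables gives exactness. For piecewise linear convex costs on a polyhedron, the same lemma gives the SDP form, and an optimal solution of that SDP gives a sharper gap bound. It would be useful to test how well this bound guides the choice of $r$ on the instances studied in [4].
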